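\documentclass[12pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\var}{\mathrm{var}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Poisson domination for radial and Bergman determinantal processes on hyperbolic spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a determinantal point process of finite intensity on a rank one symmetric space of non-compact type, whose correlation operator is a function of the Laplacian, possibly with a uniform magnetic field. We prove that it can be realised as a subset of a homogeneous Poisson process. This holds even for projection kernels, in contrast with the Euclidean case. The least admissible Poisson intensity is the exponential rate of the hole probabilities of large balls, and we compute it for weighted Bergman kernels. For the zeros of the Gaussian power series it is $\pi^2/6$ times the intensity of the zeros. We also find the exact Bernoulli thresholds for radial kernels on regular trees. The main tool is an uncertainty principle for functions supported in a horoball.
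\end{abstract}

\maketitle

\section{Introduction}

A determinantal point process governed by an orthogonal projection is usually thought of as very far from a Poisson process. On $\R^n$, in the homogeneous case, the variance of its number of points in a large ball is negligible compared to the mean. Negative curvature changes this picture. Lazag \cite{Laz} bounds the number variance from below by a multiple of the volume for homogeneous projection processes on Gromov hyperbolic spaces; see also Bj\"orklund and Byl\'ehn \cite{BB24,BB25}. He reads his bound as a resemblance with the Poisson process, and compares it with the insertion and deletion tolerance of Bergman processes \cite{BFQ}, see also \cite{HS}.

We ask whether this resemblance holds at the level of the configurations themselves: \emph{can such a process be obtained by deleting points from a homogeneous Poisson process, and how dense must the Poisson process be?} We write $\P\preccurlyeq\P'$, and say that $\P'$ dominates $\P$, if there is a coupling in which the first configuration is contained in the second.

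The known domination results give nothing for projections. Georgii and Yoo \cite{GY} assume that the correlation operator satisfies $\|\cK\|<1$, and dominate the process by the Poisson process whose intensity is the diagonal of $\cK(I-\cK)^{-1}$. On $\mathbb Z^d$, Lyons and Steif \cite{LyS} express the optimal Bernoulli bounds through the geometric means of the symbols of $\cK$ and $I-\cK$, and both means vanish for a non-trivial projection. On $\R^n$, domination is in fact impossible for homogeneous projections, see Corollary \ref{cor:var} below. We show that on the classical hyperbolic spaces it holds for all radial and Bergman kernels. To our knowledge, it was not known for any homogeneous projection process in the continuum.

\subsection{Main results}
We denote by $\lambda$ the volume of the space $S$, by $B_R$ the ball of radius $R$ around a base point $o$, and by $\Pi_\tau$ the Poisson process with intensity measure $\tau\lambda$. Precise definitions for the following assumptions are given in section \ref{sec:radial}.

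\begin{ass}\label{ass:space}
The space $S$ is a Riemannian symmetric space of rank one and non-compact type, that is, a real, complex, quaternionic or octonionic hyperbolic space. Its real dimension is $n\geq2$.
\end{ass}

\begin{ass}\label{ass:kernel}
The process $\P$ is determinantal, with correlation operator $\cK=m(H)$ and intensity $0<\rho<\infty$. Here $m:\R\to[0,1]$ is a Borel function and $H$ is the Laplacian of $S$ with a uniform magnetic field $b\in\R$, shifted so that its continuous spectrum is $[0,\infty)$. We take $b=0$ unless $S$ is a complex hyperbolic space, the hyperbolic plane included.
\end{ass}

The case $b=0$ covers all Hermitian correlation kernels that are continuous functions of the distance. The case $b\neq0$ covers the weighted Bergman kernels of the disc and the ball \cite{PV,Kri,BQ} and the polyanalytic kernels of \cite{DL}. The function $m$ may be the indicator of any Borel set of finite positive Plancherel measure, bounded or not.

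\begin{thm}\label{thm:main}
Under assumptions \ref{ass:space} and \ref{ass:kernel}, the limit
\[
\tau_c=\lim_{R\to\infty}\frac{-\log\P(\Xi(B_R)=0)}{\lambda(B_R)}
\]
exists and is finite, and $\P\preccurlyeq\Pi_\tau$ if and only if $\tau\geq\tau_c$. If $b=0$, then
\begin{equation}\label{eq:universal}
\tau_c\leq C\rho\,(1+\rho)^{1/n},
\end{equation}
where $C$ depends only on $S$. The order $\rho^{1+1/n}$ is attained, as $\Lambda\to\infty$, by the projections with $b=0$ and $m=1_{[0,\Lambda^2]}$.
\end{thm}

For Bergman kernels the threshold is explicit. Put $P_\nu(t)=\Gamma(\nu)^{-1}\int_0^t x^{\nu-1}e^{-x}dx$.

\begin{thm}\label{thm:bergman}
Let $\nu>0$, and let $\P$ be governed by the projection onto the holomorphic functions on the unit ball of $\C^d$ that are square integrable with weight $(1-|z|^2)^{\nu-1}$. Then
\[
\frac{\tau_c}{\rho}=\frac{d\,\Gamma(\nu)}{\Gamma(\nu+d)}\int_0^\infty t^{d-1}\log\frac1{P_\nu(t)}\,dt .
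\]
In particular, the zeros in the unit disc of $\sum_{k\ge0} a_kz^k$, with independent standard complex Gaussian $a_k$, can be realised as a subset of a Poisson process with $c$ times their intensity if and only if $c\geq\pi^2/6$.
\end{thm}

The hole probability of these zeros was computed by Peres and Vir\'ag \cite{PV}, and large deviations for the weighted ensembles on the disc are studied in \cite{FL}. What is new in Theorem \ref{thm:bergman} is the existence of the coupling, up to and including the value given by the hole probability.

We also treat the radial processes on trees considered in \cite{Laz}. Let $\mathbb T$ be the regular tree of degree $q+1\geq3$, let $\mathcal A$ be its adjacency operator, and let $\sigma$ be the semicircle law on $[-2,2]$. For a Borel function $\phi:[-2,2]\to[0,1]$, set
\[
h_k(\phi)=\inf_{Q\text{ monic},\ \deg Q=k}\int |Q|^2\phi\,d\sigma,
\qquad D(\phi)=\prod_{k\geq0}h_k(\phi)^{(q-1)q^{-k-1}} .
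\]

\begin{thm}\label{thm:tree}
We have $D(\phi)>0$ unless $\phi=0$ almost everywhere. Let $\P$ be the determinantal process on $\mathbb T$ with kernel $m(\mathcal A/\sqrt q)$, where $m:[-2,2]\to[0,1]$ is Borel, and let $\mathrm{Ber}_p$ be Bernoulli site percolation. Then
\[
\mathrm{Ber}_p\preccurlyeq\P\iff p\leq D(m),\qquad\quad
\P\preccurlyeq\mathrm{Ber}_p\iff p\geq1-D(1-m).
\]
\end{thm}

The geometric mean of \cite{LyS} is, by Szeg\H o's theorem, a limit of norms of orthogonal polynomials. On a tree the limit is replaced by an average with geometric weights, which remains positive for projections.

Domination implies a variance inequality of the type considered in \cite{Laz}, for all bounded sets and not only for balls.

\begin{cor}\label{cor:var}
Under assumptions \ref{ass:space} and \ref{ass:kernel}, every bounded Borel set $A$ satisfies
\[
\var(\Xi(A))\geq e^{-\tau_c/\rho}\,\E[\Xi(A)].
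\]
On $\R^n$, on the other hand, a non-zero projection process whose kernel is continuous and has translation invariant modulus is dominated by no homogeneous Poisson process.
\end{cor}

These results have two limitations. First, Gromov hyperbolicity and homogeneity alone do not imply domination. The wired spanning forest of $\mathbb T$ is a homogeneous projection process on the line graph of $\mathbb T$. It contains an edge at every vertex, so it is not dominated by $\mathrm{Ber}_p$ for any $p<1$. Second, we do not know whether the coupling in Theorem \ref{thm:main} can be made invariant under all the isometries that preserve $\P$. On non-amenable spaces this is not automatic \cite{Mes}.

\subsection{Scheme of the proof and organisation of the paper}
In section \ref{sec:dpp} we reveal the process in thin layers and compare each layer with a Poisson process. This combines the conditional intensity bound of \cite{GY} with the sequential couplings of \cite{LyS,LiS}. In section \ref{sec:radial} we apply it to concentric balls. The problem is then to bound the intensity at the boundary of a very large hole.

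The heart of the paper is section \ref{sec:horoball}. There we show that a function supported in a horoball can be almost fixed by $\cK$ only if it lives deep inside the horoball. The argument by harmonic measure goes back to Logvinenko and Sereda \cite{LS}, see also \cite{HJ}. A contiguity relation for Whittaker functions converts it into an estimate on the depth. The volume of a horoball is concentrated near its boundary, and this gives Theorem \ref{thm:main} in section \ref{sec:proof}. Theorems \ref{thm:bergman} and \ref{thm:tree} are proved in section \ref{sec:explicit}.

\section{Determinantal processes and Poisson domination}\label{sec:dpp}

In this section, $S$ is any proper metric space with a diffuse Radon measure $\lambda$. Let $K$ be a continuous positive definite kernel whose operator satisfies $0\leq\cK\leq I$, and let $\P$ be the associated determinantal process \cite{Sos}. Write $K(x,y)=\langle v_y,v_x\rangle$, where $x\mapsto v_x$ is a continuous map into a Hilbert space. For a bounded Borel set $A$, the operator
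\[
T_A=\int_A\langle\,\cdot\,,v_x\rangle v_x\,d\lambda(x)
\]
has the same non-zero eigenvalues $k_i$ as $\cK_A=1_A\cK1_A$. We put
\[
V(A)=-\log\P(\Xi(A)=0)=-\log\det(I-T_A)=\sum_i\log\frac1{1-k_i}.
\]
When $V(A)<\infty$, we define, for all $x,y\in S$,
\[
J_A(x,y)=\langle(I-T_A)^{-1}v_y,v_x\rangle,\qquad J_A(x)=J_A(x,x).
\]
Since $T_A$ increases with $A$, so does $J_A(x)$.

We use three standard facts.
\begin{itemize}
\item The Janossy density of $\Xi\cap A$ at $\{x_1,\dots,x_N\}$ is $e^{-V(A)}\det(J_A(x_i,x_j))_{i,j}$, see \cite[(2.4)]{GY}.
\item If the Janossy density $f$ of a point process on $A$ satisfies $f(\eta\cup\{x\})\leq z(x)f(\eta)$ for a bounded function $z$, then the process is dominated by the Poisson process of intensity $z\lambda$ on $A$, see \cite{GK}.
\item Domination is equivalent to the ordering of the expectations of bounded increasing functions, and it is preserved under weak limits, see \cite{KKO}.
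\end{itemize}

\begin{prop}\label{prop:explore}
Let $A$ be a bounded Borel set with $V(A)<\infty$, and let $\varphi:S\to\R$ be a continuous function whose level sets are $\lambda$-null. Put $A_r=A\cap\{\varphi<r\}$ and $w(x)=J_{A_{\varphi(x)}}(x)$. Then
\begin{equation}\label{eq:explore}
V(A)=\int_Aw\,d\lambda,
\end{equation}
and $\Xi\cap A$ is dominated by the Poisson process of intensity $w\lambda$ on $A$.
\end{prop}

\begin{proof}
The map $r\mapsto T_{A_r}$ is continuous in trace norm, so $(r,x)\mapsto J_{A_r}(x)$ is uniformly continuous on $\R\times\overline A$. Given $\varepsilon>0$, we can therefore choose $r_0<\dots<r_N$ such that the sets $U_i=A_{r_i}$ satisfy $U_0=\emptyset$, $U_N=A$ and
\[
w-\varepsilon\leq J_{U_{i-1}}\leq J_{U_i}\leq w+\varepsilon\quad\text{on }U_i\setminus U_{i-1}.
\]
Differentiating $-\log\det(I-T)$ along the segment from $T_{U_{i-1}}$ to $T_{U_i}$ gives
\[
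\int_{U_i\setminus U_{i-1}}J_{U_{i-1}}\,d\lambda\leq V(U_i)-V(U_{i-1})\leq\int_{U_i\setminus U_{i-1}}J_{U_i}\,d\lambda .
\]
Summing over $i$ and letting $\varepsilon\to0$ proves \eqref{eq:explore}.

Given $\Xi\cap U_{i-1}=\xi$, the Janossy density of $\Xi$ on $U_i\setminus U_{i-1}$ at $\eta$ is proportional to the determinant of $J_{U_i}$ on $\xi\cup\eta$. By Fischer's inequality, adding a point $x$ to $\eta$ multiplies this determinant by at most $J_{U_i}(x)\leq w(x)+\varepsilon$. Whatever $\xi$ is, the conditional law is thus dominated by the Poisson process of intensity $(w+\varepsilon)\lambda$ on the layer. In the expectation of an increasing function, we may now replace the layers by independent Poisson processes, one at a time and starting from the last, and the expectation can only increase. It remains to let $\varepsilon\to0$.
\end{proof}

\section{Radial determinantal processes}\label{sec:radial}

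We now work under assumptions \ref{ass:space} and \ref{ass:kernel}, and scale the metric so that the minimal sectional curvature is $-1$. We use horospherical coordinates, see \cite{DR}. The space $S$ is a group $N\rtimes\R$ with a left invariant metric, with points $x=(y,u)$ and base point $o=(e,0)$. The group $N$ is nilpotent, with Lie algebra $\mathfrak v\oplus\mathfrak z$, where $\mathfrak z$ is the centre. For real hyperbolic spaces, $\mathfrak v=0$.

Let $X_1,\dots,X_{n_1}$ and $Z_1,\dots,Z_{n_2}$ be orthonormal bases of $\mathfrak v$ and $\mathfrak z$, seen as left invariant vector fields on $N$, and put $\alpha=n_1/2+n_2$. The fields $\partial_u$, $e^{u/2}X_i$, $e^uZ_j$ form an orthonormal frame of $S$, and
\[
d\lambda=e^{-\alpha u}\,dy\,du .
\]
The set $\{u>0\}$ is a horoball, in which $u$ is the distance to the boundary. The operator of assumption \ref{ass:kernel} is
\begin{equation}\label{eq:H}
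H=-\partial_u^2+\alpha\partial_u-e^u\sum_iX_i^2-\sum_j(e^uZ_j-ib)^2-\frac{\alpha^2}4-b^2,
\end{equation}
where $b=0$ unless $n_2=1$. In the latter case $S$ is K\"ahler, and the magnetic field is a multiple of the K\"ahler form.

We recall some facts from spherical harmonic analysis \cite{Koo,Shi}. The spectrum of $H$ consists of $[0,\infty)$ and of finitely many negative eigenvalues, the Landau levels. The intensity $\rho$ is the integral of $m$ against the Plancherel measure. At the spectral value $s^2$, with $s\geq1$, this measure has a density comparable to $s^{n-1}ds$. When $\rho<\infty$, the kernel $K$ is continuous and $K(x,x)=\rho$. Finally, for $g$ in the identity component $G$ of the isometry group,
\begin{equation}\label{eq:cov}
K(gx,gy)=\omega_g(x)K(x,y)\overline{\omega_g(y)},\qquad|\omega_g|=1 .
\end{equation}

The only property of $m$ that we shall need concerns the set
\[
E=\{s\in\R:\ m(s^2)>1/2\}.
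\]
Since $\int_{E\cap[1,\infty)}s^{n-1}ds\leq C\rho$, its Lebesgue measure satisfies $|E|\leq C(1+\rho)^{1/n}$. Hence
\begin{equation}\label{eq:theta}
\theta:=1-\frac2\pi\arctan|E|\ \geq\ c\,(1+\rho)^{-1/n},
\end{equation}
with $c>0$ depending only on $S$ and $b$.

We shall see in Corollary \ref{cor:trace} that $V$ is finite on bounded sets. By \eqref{eq:cov}, we have $J_{gA}(gx)=J_A(x)$ for $g\in G$. The group $G$ acts transitively on the pairs formed by a ball $B$ of radius $R$ and a point $x\in\partial B$. Thus
\[
j(R):=J_B(x)
\]
depends only on $R$. It is the intensity of the process at the boundary of $B$, given that $B$ is empty.

\begin{prop}\label{prop:threshold}
Suppose that $V$ is finite on bounded sets. Then $V(B_R)/\lambda(B_R)$ is non-decreasing in $R$ and tends to $\tau_c=\sup_Rj(R)\in(0,\infty]$. For $\tau<\infty$, we have $\P\preccurlyeq\Pi_\tau$ if and only if $\tau\geq\tau_c$.
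\end{prop}

\begin{proof}
A ball with $x$ on its boundary is contained in a ball of any larger radius with $x$ on its boundary. So $j$ is non-decreasing. Apply Proposition \ref{prop:explore} with $A=B_R$ and $\varphi=d(o,\cdot)$. It gives $V(B_R)=\int_{B_R}j(d(o,x))\,d\lambda(x)$, which proves the first assertion. If $\tau\geq\tau_c$, it also shows that $\Xi\cap B_R$ is dominated by $\Pi_\tau$, and we let $R\to\infty$. Conversely, $\P\preccurlyeq\Pi_\tau$ implies $\P(\Xi(B_R)=0)\geq e^{-\tau\lambda(B_R)}$ for all $R$, so that $\tau\geq\tau_c$.
\end{proof}

\section{An uncertainty principle in horoballs}\label{sec:horoball}

The main result of this section is the following.

\begin{prop}\label{prop:horoball}
There exist $C_0\geq2$ and $\gamma\in(0,1]$ such that every $f\in L^2(S,\lambda)$ of norm one that vanishes outside $\{u>0\}$ satisfies
\[
\int_Se^{-u}|f|^2\,d\lambda\leq C_0\,\langle(I-\cK)f,f\rangle^{\gamma}.
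\]
If $b=0$, one can take $C_0=12$ and $\gamma=\theta$.
\end{prop}

We shall reduce it to a statement about the Morse operators
\[
\mathcal M_\kappa=-\frac{d^2}{du^2}+\frac{e^{2u}}4-\kappa e^u\quad\text{on }L^2(\R,du),\qquad\kappa\in\R .
\]
We first collect classical facts on the Whittaker functions $W_{\kappa,\mu}$ and $M_{\kappa,\mu}$, see \cite[\S13.14, \S13.15]{DLMF}. The equation $\mathcal M_\kappa\psi=-\mu^2\psi$ has the solutions
\begin{align*}
\psi_{\kappa,\mu}(u)&=e^{-u/2}W_{\kappa,\mu}(e^u),\\
e_{\kappa,\mu}(u)&=e^{-u/2}M_{\kappa,\mu}(e^u)=e^{\mu u}e^{-e^u/2}\,{}_1F_1(\tfrac12+\mu-\kappa;1+2\mu;e^u).
\end{align*}
The first one is even and entire in $\mu$. It decays faster than any exponential as $u\to+\infty$, locally uniformly in $\mu$. With $c_\kappa(\mu)=\Gamma(2\mu)/\Gamma(\frac12+\mu-\kappa)$, we have
\begin{gather}
\psi_{\kappa,\mu}=c_\kappa(\mu)e_{\kappa,-\mu}+c_\kappa(-\mu)e_{\kappa,\mu}\quad(2\mu\notin\mathbb Z),\label{eq:connection}\\
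e_{\kappa,\mu}'\psi_{\kappa,\mu}-e_{\kappa,\mu}\psi_{\kappa,\mu}'=2\mu\,c_\kappa(\mu),\label{eq:wronskian}\\
2\mu\,e^{-u/2}\psi_{\kappa-1/2,\mu}=\psi_{\kappa,1/2+\mu}-\psi_{\kappa,1/2-\mu},\qquad 2\mu\,c_{\kappa-1/2}(\mu)=c_\kappa(\tfrac12+\mu).\label{eq:contiguity}
\end{gather}
The eigenvalues of $\mathcal M_\kappa$ are the numbers $-\mu^2$, with $\mu$ in the finite set
\[
\Sigma_\kappa=\{\kappa-\tfrac12-l:\ l=0,1,\dots\}\cap(0,\infty).
\]
For compactly supported $f$, put $F(\mu)=\int f\psi_{\kappa,\mu}\,du$. The eigenfunction expansion of $\mathcal M_\kappa$ (see for instance \cite{IM}) reads, for bounded Borel $\phi$,
\begin{equation}\label{eq:plancherel}
\langle\phi(\mathcal M_\kappa)f,f\rangle=\frac1{4\pi}\int_\R\phi(s^2)\Big|\frac{F(is)}{c_\kappa(is)}\Big|^2ds+\sum_{\mu\in\Sigma_\kappa}\phi(-\mu^2)\frac{|F(\mu)|^2}{\|\psi_{\kappa,\mu}\|^2}.
\end{equation}

\begin{lem}\label{lem:jost}
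Fix $\kappa$ and a compact interval. For $u$ in this interval, $\Re\mu\geq0$ and $|\mu|$ large enough, we have $|\psi_{\kappa,\mu}(u)/c_\kappa(\mu)|\leq5e^{-u\Re\mu}$.
\end{lem}

\begin{proof}
Write $\psi$ and $\mathbf e$ for the two solutions, and let $|\mu|\to\infty$ with $\Re\mu\geq0$. The ratios $(\frac12+\mu-\kappa+l)/(1+2\mu+l)$ are uniformly bounded, and each tends to $1/2$. Hence ${}_1F_1(\frac12+\mu-\kappa;1+2\mu;z)\to e^{z/2}$ locally uniformly in $z\in\C$. It follows that $e^{-\mu u}\mathbf e\to1$ and $\mathbf e'/\mathbf e-\mu\to0$, uniformly on the interval.

Put $\zeta=\mu(1-\kappa^2/\mu^2)^{1/2}$. Then $\zeta^2=\mu^2-\kappa^2$, $\Re\zeta\geq0$ and $\zeta/\mu\to1$. Multiply \eqref{eq:wronskian} by $\overline\psi/\mathbf e$, and express $-\psi'\overline\psi$ by an integration by parts. This gives, at the point $u$,
\[
\frac{2\mu c_\kappa(\mu)\overline\psi}{\mathbf e}=\frac{\mathbf e'}{\mathbf e}|\psi|^2+\int_u^\infty\Big(|\psi'|^2+\big(\tfrac12e^t-\kappa\big)^2|\psi|^2+\zeta^2|\psi|^2\Big)dt .
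\]
After division by $\zeta$, the integral has a non-negative real part, and the first term has real part at least $|\psi|^2/2$ for large $|\mu|$. Therefore $|\psi/c_\kappa(\mu)|\leq4|\mu/\zeta|/|\mathbf e|$, and the lemma follows.
\end{proof}

\begin{lem}\label{lem:morse}
For each $\kappa$ there exist $C,\gamma>0$, depending only on $\kappa$ and $|E|$, such that for all $a\in\R$ and all $f\in L^2(a,\infty)$ of norm one,
\[
\int_a^\infty e^{-(u-a)}|f|^2du\leq C\delta^\gamma,\qquad\text{where }\delta=\langle(I-m(\mathcal M_\kappa))f,f\rangle .
\]
If $\kappa\leq1/2$, one can take $C=12$ and $\gamma=\theta$.
\end{lem}

\begin{proof}
By density, we may assume that $f$ has compact support.

\emph{Step 1: smallness on the line $\Re\mu=1/2$.} Define
\[
\beta(\mu)=\prod_{\mu'\in\Sigma_\kappa}\frac{\mu-\mu'}{\mu+\mu'},\qquad h(\mu)=e^{a\mu}\beta(\mu)\frac{F(\mu)}{c_\kappa(\mu)} .
\]
The poles of $1/c_\kappa$ in $\Re\mu\geq0$ are simple and form the set $\Sigma_\kappa$. A possible pole of the numerator at $0$ is cancelled by $1/\Gamma(2\mu)$. So $h$ is holomorphic near the closed right half-plane, and it is bounded there by Lemma \ref{lem:jost}. By \eqref{eq:plancherel},
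\begin{equation}\label{eq:boundary}
\frac1{4\pi}\int_\R|h(is)|^2ds\leq1,\qquad\frac1{4\pi}\int_{\R\setminus E}|h(is)|^2ds\leq2\delta .
\end{equation}
We have $\delta>0$, since otherwise $F$ would vanish identically, and so would $f$.

Let $\omega_s$ be the harmonic measure of the half-plane seen from $\frac12+is$, regarded as a measure on $\R$. Among sets of given length, it is largest on the interval centred at $s$. Hence $\omega_s(\R\setminus E)\geq\theta$. Let $\chi=1$ on $E$ and $\chi=1/\delta\geq1$ on $\R\setminus E$. The subharmonicity of $\log|h|$ and Jensen's inequality give
\begin{align*}
\log|h(\tfrac12+is)|^2&\leq\int\log\big(\chi(t)|h(it)|^2\big)\,d\omega_s(t)+\theta\log\delta\\
&\leq\log\int\chi(t)|h(it)|^2\,d\omega_s(t)+\theta\log\delta .
\end{align*}
Exponentiating, integrating in $s$ and using \eqref{eq:boundary}, we obtain
\begin{equation}\label{eq:line}
\frac1{4\pi}\int_\R|h(\tfrac12+is)|^2ds\leq3\delta^\theta .
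\end{equation}

\emph{Step 2: from this line to the depth.} We have to bound the norm of $g=e^{-(u-a)/2}f$. We expand $g$ with respect to $\mathcal M_{\kappa-1/2}$. By \eqref{eq:contiguity}, its transform is
\begin{equation}\label{eq:G}
\widetilde F(\mu):=\int g\,\psi_{\kappa-1/2,\mu}\,du=e^{a/2}\,\frac{F(\frac12+\mu)-F(\frac12-\mu)}{2\mu},
\end{equation}
and, for real $s\neq0$,
\begin{equation}\label{eq:Gbound}
\Big|\frac{\widetilde F(is)}{c_{\kappa-1/2}(is)}\Big|\leq\frac{|h(\frac12+is)|+|h(\frac12-is)|}{|\beta(\frac12+is)|}.
\end{equation}
If $\kappa\leq1/2$, then $\Sigma_\kappa$ and $\Sigma_{\kappa-1/2}$ are empty and $\beta=1$. In this case \eqref{eq:plancherel}, \eqref{eq:Gbound} and \eqref{eq:line} give $\|g\|^2\leq12\delta^\theta$, as claimed.

\emph{Step 3: the continuous spectrum when $\kappa>1/2$.} From now on, constants depend on $\kappa$ and $|E|$, but not on $a$ or $f$. Put $\eta=\delta^{\theta/3}\leq1$. The zeros of $\beta$ are real and simple, so $|\beta(\frac12+is)|\geq c\min(1,|s|)$. By \eqref{eq:Gbound} and \eqref{eq:line}, the range $|s|\geq\eta$ contributes at most $C\eta^{-2}\delta^\theta=C\eta$ to the expansion of $\|g\|^2$.

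For $0<|s|\leq1$, the functions $\psi_{\kappa-1/2,is}/c_{\kappa-1/2}(is)$ are uniformly bounded on $\R$. On $u\leq0$ this follows from \eqref{eq:connection}. On $u\geq0$ it follows from the decay of $\psi_{\kappa-1/2,is}$ and the boundedness of $1/c_{\kappa-1/2}$ on $[-i,i]$. Since $\|g\|_{L^1}\leq1$ by the Cauchy--Schwarz inequality, the range $|s|\leq\eta$ also contributes at most $C\eta$.

\emph{Step 4: the eigenvalues when $\kappa>1/2$.} Let $\mu'\in\Sigma_{\kappa-1/2}$. We give two bounds for $\widetilde F(\mu')$. The eigenfunction $\psi_{\kappa-1/2,\mu'}$ decays exponentially at both ends of $\R$. By the Cauchy--Schwarz inequality, for some $\varepsilon>0$,
\begin{equation}\label{eq:first}
|\widetilde F(\mu')|\leq\Big(\int_a^\infty e^{-(u-a)}|\psi_{\kappa-1/2,\mu'}|^2du\Big)^{1/2}\leq Ce^{-\varepsilon|a|}.
\end{equation}

Next, put $r=|E|+\kappa+2$, so that $[1,r]\setminus E$ has length at least $1$. By \eqref{eq:boundary} and Chebyshev's inequality, $|F|\leq C\sqrt\delta$ on a compact subset of the segment $[i,ir]$ of length at least $1/2$. On the disc $|\mu|\leq2r$ we have
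\[
|F(\mu)|\leq\|\psi_{\kappa,\mu}\|_{L^2(a,\infty)}\leq Ce^{C|a|},
\]
by Gronwall's lemma on $u\leq0$ and by the decay on $u\geq0$. The compact subset has logarithmic capacity at least $1/8$. Its harmonic measure in this disc, seen from any point with $|\mu|\leq r$, is therefore bounded below in terms of $r$ alone. The two constants theorem gives $|F(\mu)|\leq Ce^{C|a|}\delta^{\gamma_1}$ for $|\mu|\leq r$, with $\gamma_1>0$. By \eqref{eq:G},
\begin{equation}\label{eq:second}
|\widetilde F(\mu')|\leq Ce^{C|a|}\delta^{\gamma_1}.
\end{equation}
A suitable weighted geometric mean of \eqref{eq:first} and \eqref{eq:second} eliminates $a$, and gives $|\widetilde F(\mu')|\leq C\delta^{\gamma_2}$ with $\gamma_2>0$. As $\Sigma_{\kappa-1/2}$ is finite, the proof is complete.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:horoball}]
Multiplication by $e^{-\alpha u/2}$ maps $L^2(S,\lambda)$ unitarily onto $L^2(dy\,du)$. It transforms \eqref{eq:H} into
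\[
-\partial_u^2+e^u\Big(-\sum_iX_i^2\Big)+e^{2u}\sum_j(-iZ_j)^2-2be^u(-iZ_1).
\]
The operators $-\sum X_i^2$ and $-iZ_1,\dots,-iZ_{n_2}$ on $L^2(N)$ commute strongly. Let $\ell\geq0$ and $\xi\in\R^{n_2}$ be their joint spectral parameters, so that $\xi\neq0$ almost everywhere. Then $H$ is a direct integral of the operators
\[
-\partial_u^2+|\xi|^2e^{2u}-(2b\xi_1-\ell)e^u .
\]
The change of variable $u\mapsto u+a$, with $a=\log(2|\xi|)$, turns this operator into $\mathcal M_\kappa$ with $\kappa=(2b\xi_1-\ell)/(2|\xi|)$. It turns the half-line $u>0$ into $(a,\infty)$.

If $b=0$, then $\kappa\leq0$. If $b\neq0$, then $N$ is $\R$ or a Heisenberg group. In this case $\ell/|\xi|$ is zero or an eigenvalue of a fixed harmonic oscillator, so $\kappa$ takes only finitely many values above $1/2$. Lemma \ref{lem:morse} thus holds in almost every fibre with the same constants $C_0\geq2$ and $\gamma\leq1$. The component $f_\omega$ of $f$ in such a fibre satisfies
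\[
\|e^{-u/2}f_\omega\|^2\leq C_0\,\langle(I-\cK)f_\omega,f_\omega\rangle^\gamma\,\|f_\omega\|^{2(1-\gamma)} .
\]
We integrate over the fibres and apply H\"older's inequality.
\end{proof}

\begin{cor}\label{cor:trace}
Every bounded Borel set $A\subset\{u>0\}$ satisfies
\[
V(A)\leq\frac{2\rho}\gamma\int_A(\log C_0+u)\,d\lambda .
\]
In particular, $V$ is finite on all bounded Borel subsets of $S$.
\end{cor}

\begin{proof}
Let $f_i$ be orthonormal eigenfunctions of $\cK_A$, with eigenvalues $k_i>0$. Then $\langle(I-\cK)f_i,f_i\rangle=1-k_i$. Proposition \ref{prop:horoball} and Jensen's inequality give $k_i<1$ and
\[
\log\frac1{1-k_i}\leq\frac1\gamma\int_A(\log C_0+u)|f_i|^2d\lambda .
\]
If $k_i\geq1/2$, we may multiply the right-hand side by $2k_i$. If $k_i<1/2$, the inequality so obtained also holds, because $-\log(1-k_i)\leq2k_i\log2$. We sum over $i$ and use that $\sum_ik_i|f_i(x)|^2=\rho$ almost everywhere on $A$. Finally, any bounded set can be moved into $\{u>0\}$ by an element of $G$.
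\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

\subsection{The threshold is finite}
By Proposition \ref{prop:threshold}, it suffices to bound $j(R)$ independently of $R$. Let $B$ be the ball of radius $R$ centred at $(e,R)$. It lies in $\{0<u<2R\}$ and has $o$ on its boundary. For $x=(y,t)$ with $0<t<1$, the left translate $xB$ has $x$ on its boundary, and
\[
xB\subset yW\times(t,2R+1),
\]
where $W\subset N$ is a bounded open neighbourhood of $e$ depending only on $R$.

Since $N$ is nilpotent, there is a non-empty bounded open set $\Omega\subset N$ whose Haar measure satisfies $|\Omega W|\leq2|\Omega|$. Apply Proposition \ref{prop:explore} to $A=\Omega W\times(0,2R+1)$ and $\varphi=-u$. For $x\in\Omega\times(0,1)$, the set $A_{\varphi(x)}$ contains $xB$, so that $w(x)\geq j(R)$. Together with Corollary \ref{cor:trace}, this gives
\[
j(R)\,|\Omega|\int_0^1e^{-\alpha u}du\ \leq\ V(A)\ \leq\ \frac{4\rho}\gamma\,|\Omega|\int_0^\infty(\log C_0+u)e^{-\alpha u}du .
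\]
The factor $|\Omega|$ cancels, and the resulting bound does not depend on $R$. Hence $\tau_c<\infty$. When $b=0$, we have $C_0=12$ and $\gamma=\theta$, and \eqref{eq:universal} follows from \eqref{eq:theta}.

\subsection{The exponent is optimal}
Let $b=0$ and $m=1_{[0,\Lambda^2]}$ with $\Lambda$ large, so that $\rho$ is of order $\Lambda^n$. Put $M=\lfloor\Lambda/8\rfloor$ and
\[
\chi(s)=\Big(\frac{\sin(s/2M)}{s/2M}\Big)^M .
\]
We have $\chi\geq2^{-M}$ on $[0,M]$ and $|\chi|\leq4^{-M}$ on $[\Lambda,\infty)$. The Fourier transform of $\chi$ is supported in $[-\frac12,\frac12]$.

By Weyl's law for the Dirichlet Laplacian of $B_{1/2}$, there is a space of dimension at least $cM^n$ of functions $g$ supported in $\overline B_{1/2}$ with $\|\sqrt Hg\|\leq\frac M2\|g\|$. By finite propagation speed, $f=\chi(\sqrt H)g$ is supported in $\overline B_1$. At least three quarters of the spectral measure of $g$ for $\sqrt H$ lies in $[0,M]$, so
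\[
\|f\|^2\geq\tfrac34\,4^{-M}\|g\|^2,\qquad\langle(I-\cK)f,f\rangle\leq16^{-M}\|g\|^2 .
\]
By the min-max principle, $\cK_{B_1}$ has at least $cM^n$ eigenvalues $k_i$ with $1-k_i\leq\frac43\,4^{-M}$. Hence $\tau_c\geq V(B_1)/\lambda(B_1)\geq c'M^{n+1}$, which is of order $\rho^{1+1/n}$. This completes the proof of Theorem \ref{thm:main}.

\subsection{Proof of Corollary \ref{cor:var}}
Suppose that a process with a Hermitian kernel and constant intensity $\rho$ is dominated by $\Pi_\tau$, and let $\lambda(A)>0$. Then $V(A)\leq\tau\lambda(A)$. We have $\E[\Xi(A)]=\sum k_i$ and $\var(\Xi(A))=\sum k_i(1-k_i)$. By Jensen's inequality,
\[
\log\frac{\var(\Xi(A))}{\E[\Xi(A)]}\geq\frac{\sum k_i\log(1-k_i)}{\sum k_i}\geq-\frac{V(A)}{\rho\lambda(A)}\geq-\frac\tau\rho .
\]
This proves the first assertion. For a projection on $\R^n$ as in the statement,
\[
\frac{\var(\Xi(B_R))}{\E[\Xi(B_R)]}=\frac1\rho\int|K(0,x)|^2\,\frac{\lambda(B_R\setminus(x+B_R))}{\lambda(B_R)}\,dx
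\]
tends to $0$ by dominated convergence. So no finite $\tau$ is possible.

\section{Explicit thresholds}\label{sec:explicit}

\subsection{Proof of Theorem \ref{thm:bergman}}
After the usual change of gauge, the Bergman projection is the projection onto the lowest Landau level for $|b|=(\nu+d)/2$. So Theorem \ref{thm:main} applies, and $\tau_c/\rho$ is the limit of $V(B_R)/\E[\Xi(B_R)]$.

Write $B_R=\{|z|^2<1-\varepsilon\}$. The monomials diagonalise $T_{B_R}$. For $l\geq d$, there are $\binom{l-1}{d-1}$ monomials of degree $l-d$. In polar coordinates, their eigenvalue is seen to be $\mathrm{Prob}(Y_l\geq\varepsilon)$, where $Y_l$ has the beta law with parameters $(\nu,l)$. Hence
\[
V(B_R)=\sum_{l\geq d}\binom{l-1}{d-1}\log\frac1{\mathrm{Prob}(Y_l<\varepsilon)},\qquad
\E[\Xi(B_R)]=\sum_{l\geq d}\binom{l-1}{d-1}\mathrm{Prob}(Y_l\geq\varepsilon).
\]
The variable $lY_l$ has density
\[
\frac{\Gamma(l+\nu)}{\Gamma(l)\,l^\nu\,\Gamma(\nu)}\,x^{\nu-1}(1-x/l)^{l-1}\,1_{(0,l)}(x).
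\]
As $l\to\infty$, this converges to $x^{\nu-1}e^{-x}/\Gamma(\nu)$. Uniformly in $l$, it is at most $Cx^{\nu-1}e^{-x/2}$, and at least $cx^{\nu-1}$ on $(0,\frac12)$. Therefore
\[
-\log\mathrm{Prob}(lY_l<t)\leq C(1+|\log t|)e^{-t/3}.
\]
We write both sums as integrals in $t$, with $l=\lceil t/\varepsilon\rceil$. Dominated convergence shows that, after multiplication by $(d-1)!\,\varepsilon^d$, they tend respectively to
\[
\int_0^\infty t^{d-1}\log\frac1{P_\nu(t)}\,dt\qquad\text{and}\qquad\int_0^\infty t^{d-1}(1-P_\nu(t))\,dt=\frac{\Gamma(\nu+d)}{d\,\Gamma(\nu)} .
\]
This proves the formula. For $d=\nu=1$, the process is the zero set of the Gaussian power series \cite{PV}, and the ratio equals $-\int_0^\infty\log(1-e^{-t})\,dt=\pi^2/6$.

\subsection{Proof of Theorem \ref{thm:tree}}
Suppose that $\phi$ is not zero almost everywhere. The density of $\phi\,d\sigma$ is then bounded below on a set $Y$ of positive length. By P\'olya's inequality, a monic polynomial $Q$ of degree $k\geq1$ satisfies $|\{x\in\R:|Q(x)|\leq t^k\}|\leq4t$. Taking $t=|Y|/8$ gives $h_k(\phi)\geq c^{k+1}$ for some $c>0$. Also $h_k(\phi)\leq h_k(1)=1$. Thus
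\begin{equation}\label{eq:hk}
0\leq\log\frac1{h_k(\phi)}\leq C(k+1),
\end{equation}
and $D(\phi)>0$.

The complement of $\Xi$ is determinantal with kernel $I-\cK$, so it suffices to prove the second equivalence. It is trivial if $m=1$ almost everywhere. Otherwise, put $\phi=1-m$. Let $S_R$ and $\overline B_R$ be the sphere and the closed ball of radius $R$ around $o$.

We use the classical decomposition of $\ell^2(\mathbb T)$ into $\mathcal A$-invariant subspaces. Let $j\geq1$, and let $e_0$ be a unit vector with sum zero, supported on the children of a single vertex of $S_{j-1}$. Let $e_k$ be the function on $S_{j+k}$ whose value at a vertex is $q^{-k/2}$ times the value of $e_0$ at its ancestor in $S_j$. The $e_k$ are orthonormal, and $\mathcal Ae_k=\sqrt q\,(e_{k-1}+e_{k+1})$, with $e_{-1}=0$. Hence $e_k$ is obtained by applying to $e_0$ a monic polynomial of degree $k$ in $\mathcal A/\sqrt q$, and the spectral measure of $e_0$ is $\sigma$. The determinant of the compression of $I-\cK$ to the span of $e_0,\dots,e_k$ is therefore $h_0(\phi)\cdots h_k(\phi)$.

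For each $j\geq1$, there are $|S_j|-|S_{j-1}|$ mutually orthogonal chains of this kind. Together with the radial functions, they span $\ell^2(\mathbb T)$. The radial chain is treated in the same way. The measure $\sigma$ is replaced by the Kesten--McKay law, which also has a positive density on $(-2,2)$, and the polynomials are monic up to a factor $\sqrt{q/(q+1)}$. So \eqref{eq:hk} has an analogue for this chain. It follows that $V$ is finite on balls and that
\[
V(\overline B_R)-V(\overline B_{R-1})=O(R)+\sum_{j=1}^R\big(|S_j|-|S_{j-1}|\big)\log\frac1{h_{R-j}(\phi)} .
\]
For $j\geq2$ we have $|S_j|-|S_{j-1}|=(q-1)q^{-(R-j)-1}|S_R|$. By \eqref{eq:hk},
\begin{equation}\label{eq:wR}
w_R:=\frac{V(\overline B_R)-V(\overline B_{R-1})}{|S_R|}\ \longrightarrow\ \log\frac1{D(\phi)} .
\end{equation}
In particular, $V(\overline B_R)/|\overline B_R|$ has the same limit. Comparing hole probabilities, we see that $\P\preccurlyeq\mathrm{Ber}_p$ forces $1-p\leq D(\phi)$.

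For the converse, give the points of $\Xi$ independent uniform marks in $[0,1]$. The marked process is determinantal on $\mathbb T\times[0,1]$, with kernel $K(x,y)$ at $((x,t),(y,t'))$. Apply Proposition \ref{prop:explore} to $\overline B_R\times[0,1]$ and $\varphi(x,t)=d(o,x)+t$. By symmetry, $w(x,t)$ depends only on $d(o,x)$ and $t$. Formula \eqref{eq:explore} for consecutive radii then shows that $\int_0^1w(x,t)\,dt=w_{d(o,x)}$, where $w_0=V(\{o\})$.

Forgetting the marks, we find that $\P$ is dominated by the product measure in which $x$ is absent with probability $\exp(-w_{d(o,x)})$. This holds for every choice of the base point $o$. Letting $o$ go to infinity and using \eqref{eq:wR}, we obtain $\P\preccurlyeq\mathrm{Ber}_{1-D(\phi)}$. Theorem \ref{thm:tree} follows.

\end{document}
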